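# The Cover Bound for Similarity-based Visual Search: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A visual search examines candidates one at a time until it finds a target. Avraham and Lindenbaum studied tasks in which some target is farther than $d_0$ from all non-targets, and the fewest sets of diameter at most $d_0$ that cover the candidates is $c$. They showed that a farthest-first search needs at most $c$ queries. They also showed that every algorithm needs $c$ queries in the worst case, provided the feature space contains $c$ points pairwise more than $d_0$ apart.

This note gives a shorter, self-contained proof. The isolation of the targets equals the covering radius of the set of non-targets, and this identity reduces the upper bound to one chain of inequalities, in the manner of Gonzalez's packing argument. The lower bound keeps the original construction. The same chain shows that the proviso on the feature space is necessary.

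## Contents

1. Introduction
2. Related Work
3. Framework
4. Deterministic Analysis of the Search Cost
5. Discussion

## 1. Introduction

When a recognizer rejects one candidate in a scene, candidates that look like it become less promising. It is then natural to examine next the candidate that differs most from those already rejected. Avraham and Lindenbaum [AL03] call this rule FLNN (Farthest Labelled Nearest Neighbor). Their main result, Theorem 4.1, says that its cost is at most the size of a metric cover of the candidates, at a scale below the isolation of the targets. In a feature space with enough separated points, no algorithm has a better worst-case guarantee in terms of that size.

Their proof of the upper bound follows the search through the elements of a cover, one of which has a special role. The proof given here rests on the observation that one function measures both the length of FLNN's next step and the isolation of the targets. This function is the covering radius, evaluated at the rejected candidates in the first case and at all non-targets in the second. The first set lies inside the second, so every step is long, including the successful one. Hence no covering set holds two queries.

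Section 2 credits earlier work and Section 3 fixes the model. Section 4 states the theorem, proves the lower bound and then the upper bound, and illustrates the hypotheses. Section 5 compares the proofs.

## 2. Related Work

Avraham and Lindenbaum [AL03] introduced the model and the theorem, building on the similarity theory of Duncan and Humphreys [DH89]. Their work also appeared in conference and journal form [AL04, AL06]. The numbering and the comparison in this note refer only to the 2003 text. The lower-bound construction below is theirs.

Kolmogorov and Tikhomirov [KT61] developed the notions of metric covering and packing. The last step of the upper bound is their elementary observation that a separated set has no more points than a cover by small sets has elements.

Rosenkrantz, Stearns and Lewis [RSL77] used the farthest-first order in a travelling salesman heuristic. Gonzalez [Gon85] applied it to clustering, showing that the selected points are well separated and then using the pigeonhole principle. Eppstein, Har-Peled and Sidiropoulos [EHS15, Lemma 2.1] give a compact account. I borrow this pattern of argument, but do not use its conclusions.

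Basu, Banerjee and Mooney [BBM04] use the same order to find representatives of unknown clusters by queries. Equilbey [Equ26] compares the covering radius of a labelled sample with the smallest distance between two classes. The present theorem requires only one target to be isolated, and other targets may be arbitrarily close to non-targets.

## 3. Framework

### 3.1. The search task

A task is a pair $(X,l)$. Here $X$ is a finite set of candidates, each located at a point of a metric space $(S,d)$. Several candidates may share a location. The labelling $l$ declares each candidate a target or a non-target, and there is at least one target.

### 3.2. Algorithms and their cost

An algorithm $A$ sees the locations and learns one label per query. Its cost, $\mathrm{cost}_1(A,X,l)$, is the number of queries up to and including the first one that hits a target. The cost is infinite if no query does. If $A$ makes random or arbitrary choices, the cost is that of its worst run.

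## 4. Deterministic Analysis of the Search Cost

### 4.1. Notations

Let $N\subset X$ be the set of non-targets. For $Q\subseteq X$ put

$$d(x,Q)=\min_{q\in Q}d(x,q),\qquad r(Q)=\max_{x\in X}d(x,Q),$$

with $d(x,\emptyset)=\infty$. The number $r(Q)$ is the *covering radius* of $Q$. Enlarging $Q$ cannot increase it.

### 4.2. The measure of difficulty

**Definition 4.1** For $d_0>0$, the *cover size* $c_{d_0}(X)$ is the least number of sets of diameter at most $d_0$ that together contain all the candidates.

**Definition 4.2** The *max-min-target-distance* $d_T$ is the maximum of $d(x,N)$ over all targets $x$.

Non-targets have $d(x,N)=0$, so including them does not change this maximum. Thus

$$d_T=r(N).$$

The theorem follows, with the quantifiers that [AL03] gives it in Claims 4.5 and 4.8.

**Theorem 4.1 (Avraham and Lindenbaum)** *Fix $d_0>0$ and an integer $c\ge1$. Let $\mathcal F$ be the family of tasks in $S$ with $d_T>d_0$ and $c_{d_0}(X)=c$.*

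1. *If $S$ contains $c$ points pairwise more than $d_0$ apart, then every algorithm has cost at least $c$ on some task in $\mathcal F$.*
2. *One algorithm, FLNN, has cost at most $c$ on every task in $\mathcal F$, without being given $d_0$ or $c$.*

The condition in part 1 is implicit in [AL03], whose proof begins by choosing such points. It always holds in $\mathbb R^m$, and Section 4.5 shows that part 1 fails in every space that violates it.

### 4.3. The bound on all search algorithms

**Proof of part 1:** Take $c$ points as in the hypothesis, and form $X$ by placing one or more candidates at each. Then $c_{d_0}(X)=c$. Run the algorithm and answer "non-target" to its first $c-1$ queries. Some location has not been queried. Let the targets be exactly the candidates at that location. This labelling agrees with the answers, has $d_T>d_0$, and makes the cost at least $c$. ∎

### 4.4. The FLNN algorithm and its performance

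**FLNN:** Query any candidate. As long as no target has been found, query an unqueried candidate $x$ maximizing $d(x,Q)$, where $Q$ is the set already queried. Ties are broken arbitrarily.

Members of $Q$ are at distance $0$ from $Q$, so the chosen candidate has $d(x,Q)=r(Q)$.

**Proof of part 2:** Let $x$ be any query after the first, possibly the successful one, and let $Q$ be the set of earlier queries. These all failed, so $Q\subseteq N$ and

$$d(x,Q)=r(Q)\ \ge\ r(N)=d_T\ >\ d_0. \tag{1}$$

Thus no set of diameter at most $d_0$ contains two queries. Since $c$ such sets cover $X$, there are at most $c$ queries. ∎

This completes the proof of the theorem.

### 4.5. Illustration: the role of the hypotheses

*The condition on the space is necessary.* Suppose the conclusion of part 1 holds in $S$. Then some run of FLNN on a task in $\mathcal F$ makes $c$ queries. By (1), these are $c$ points of $S$ pairwise more than $d_0$ apart.

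For an example, let $S=X$ be the five-cycle with its shortest-path metric, and let $d_0=1$. A set of diameter at most $1$ is contained in an edge, so $c_{d_0}(X)=3$. Among any three vertices two are adjacent, so by (1) FLNN needs at most two queries whenever $d_T>1$. In particular, part 1 must be read as a worst case over the family, and not as a statement about each candidate set.

*The boundary case $d_0=d_T$.* The wording of the theorem in [AL03] also refers to a $d_T$-cover. At that scale the covering sets must have diameter strictly less than $d_T$. Otherwise one target and one non-target at distance $1$ would have cover size $1$, although two queries may be needed.

Both proofs apply to this strict convention. Assume $d_T\ge d_0$, use covering sets of diameter less than $d_0$, and in part 1 take points at least $d_0$ apart. The last inequality in (1) becomes $\ge$, and a covering set still cannot contain two queries.

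## 5. Discussion

The original upper-bound proof [AL03, Claim 4.8] selects an isolated target and a covering element containing it, and shows that this element holds only targets. It then argues from the greedy rule that FLNN cannot query two non-targets in one of the other $c-1$ elements before entering the special one. Finally it adds the successful query to the count, and allows for an earlier success elsewhere.

The proof above keeps only the appeal to the greedy rule, which (1) writes out in full. It needs no chosen target, no special covering element, no claim about the labels within an element, and no separate treatment of the last query. It also avoids the approximation guarantee of [Gon85] and makes no use of the triangle inequality. The original proof was already short and the packing idea is classical, so the contribution here is limited to removing these steps by means of the identity $d_T=r(N)$.

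The shorter proof also explains why the two bounds meet. A separated set of candidates may have to be searched exhaustively, and the queries of FLNN always form a separated set.
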